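# Truthful Facility Location with Assigned Agents: Any Number of Facilities

Claude

*Autonomous unpublished manuscript*

## Abstract

We study deterministic mechanisms that place $m$ facilities on the line and assign each of $n$ agents to one of them. If the agents choose their own facility, no truthful and anonymous mechanism has a bounded approximation ratio for $m\ge3$. Auricchio, Wang, and Zhang obtained bounded ratios for every $m$ when the mechanism makes the assignment, the capacities are equal, and there is no spare capacity. We show that the power to assign the agents is sufficient on its own.

For every $m\ge 2$, when the capacities are absent or at least $n-m+1$, we construct a deterministic, anonymous, and truthful mechanism with approximation ratio at most $2\cdot10^{m-1}$ for the Maximum Cost and at most $10^{m-1}n$ for the Social Cost. It uses no payments and no additional facilities, and it sends every agent to a facility closest to its report. This settles a question of Fotakis and Tzamos, who left open whether deterministic imposing mechanisms with bounded ratio exist for four or more facilities.

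## 1 Introduction

In the $m$-Facility Location Problem ($m$-FLP), a planner places $m$ facilities according to the positions reported by $n$ agents, each of whom wants to be served nearby. A mechanism is *truthful* if no agent gains by misreporting. Its *approximation ratio* compares its cost with the optimal cost in the worst case.

On the line, simple deterministic mechanisms have bounded ratios for one or two facilities [Procaccia and Tennenholtz, 2013]. For three or more, no deterministic, anonymous, and truthful mechanism has a bounded ratio [Fotakis and Tzamos, 2014].

Auricchio, Wang, and Zhang [2024] found an exception in the $m$-Capacitated Facility Location Problem ($m$-CFLP). If every facility has capacity $k$ and $n=km$, their Propagating Median Mechanism is truthful and has a bounded ratio for every $m$. Their model differs from the classic one in two ways:

1. The capacities determine the optimal clusters in advance: they are the consecutive blocks of $k$ agents.
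2. The mechanism decides which facility serves each agent.

We ask whether the second feature is enough without the first. When capacities do not bind, the clusters depend on the reports. Distant groups of agents then compete for the same facility, and one agent can change the clustering along the whole line.

**Our Contribution.** We answer the question positively for every $m$.

> **Main Theorem.** Let $n>m\ge2$, and let every capacity be at least $n-m+1$, possibly infinite. The $m$-CFLP on the real line has a deterministic, anonymous, and truthful mechanism with approximation ratio at most $2\cdot10^{m-1}$ for the Maximum Cost and at most $10^{m-1}n$ for the Social Cost. It assigns every agent to a facility closest to its report.

Truthful agents are therefore sent to a facility they would have chosen themselves, and the assignment constrains only those who lie. This constraint is enough to remove the impossibility for every number of facilities. We do not claim that the ratios are optimal. Table 1 compares the result with earlier ones.

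| Who selects the facility | Capacities | $m$ | Maximum Cost | Social Cost | Source |
|---|---|---|---|---|---|
| Agent | none | $2$ | $2$ | $n-2$ | Procaccia and Tennenholtz |
| Agent | none | $\ge3$ | unbounded | unbounded | Fotakis and Tzamos |
| Mechanism | $c_j=k$, $n=km$ | any | $2$ | $O(n)$ | Auricchio et al. |
| Mechanism | none | $3$ | bounded | bounded | Fotakis and Tzamos |
| Mechanism | none, or $c_j\ge n-m+1$ | any | $2\cdot10^{m-1}$ | $10^{m-1}n$ | **this paper** |

*Table 1: Guarantees of deterministic, anonymous, and truthful mechanisms on the line.*

The construction has two parts. The first is a left-to-right sweep that places facilities at a given scale, which we call the *price*. The second gives each agent a personal price. Agents can influence their own prices, but only from positions at which they are served at distance zero.

**Related works.** Mechanisms that restrict how agents use the outcome are called *imposing* [Nissim et al., 2012]. Fotakis and Tzamos [2013] gave a randomized imposing mechanism for any number of facilities. In the deterministic case, Fotakis and Tzamos [2014] gave an imposing mechanism with bounded ratio for three facilities and left the case $m\ge4$ open. To our knowledge, no such mechanism was known for any $m\ge4$ without capacities. Recent work on several facilities, such as [Aziz et al., 2026], uses randomization.

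Imposition is part of the capacitated model of Aziz et al. [2020], which was studied further by Walsh [2022] and Auricchio et al. [2024].

We use several earlier ideas. Reflecting a facility across the boundary of its cluster is the propagation step of Auricchio et al., and it also appears in the Extended Endpoint Mechanism of Aziz et al. The three-facility mechanism of Fotakis and Tzamos lets a facility follow an agent up to a landmark. Covering the reports by short intervals is the starting point of the randomized Equal Cost mechanism [Fotakis and Tzamos, 2016]. Personal prices are in the spirit of clinching auctions [Ausubel, 2004]. Our proofs rely on none of these results.

## 2 Preliminaries

**The $m$-CFLP with non-binding capacities.** There are $n>m\ge2$ agents at positions $\vec x\in\mathbb R^n$. An outcome places $m$ facilities in $\mathbb R$ and assigns each agent to one of them, with at most $c_j$ agents at facility $j$. We assume $c_j\ge n-m+1$ for all $j$.

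Any assignment of the agents to at most $m$ locations is then feasible. Indeed, by placing several facilities at one location we can split the agents into exactly $m$ non-empty sets, each of size at most $n-m+1$. We therefore describe a mechanism $f$ by the location $f_i(\vec x)$ that serves each agent $i$, and require that at most $m$ distinct locations are used.

**Mechanism Design Framework.** The cost of agent $i$ is $|x_i-f_i(\vec x)|$. The mechanism is *truthful* if
$$|x_i-f_i(\vec x)|\le|x_i-f_i(x_i',\vec x_{-i})|\qquad\text{for all } i,\ \vec x,\ x_i'.$$
It is *anonymous* if permuting the reports permutes the locations $f_i(\vec x)$ in the same way.

The Social Cost ($SC$) is the sum of the agents' costs, and the Maximum Cost ($MC$) is the largest one. We write $ar_{SC}(f)$ and $ar_{MC}(f)$ for the worst-case ratios to the optimal costs $SC_{opt}$ and $MC_{opt}$. Throughout, $X$ denotes the *set* of reported positions.

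## 3 The Propagating Sweep

In this section we fix a price $t>0$.

### 3.1 Covers

A *window* of *rank* $j\ge1$ is an interval $[u,u+10^{j-1}t]$ or $[u,u+10^{j-1}t)$. Windows of the second kind are *strict*. A window is *wide* if its rank is at least $2$.

A *cover* of a finite set is a finite family of windows whose union contains the set. Its *size* is the sum of the ranks. A cover is *strict* if all its windows are strict.

A cover $W_1,\dots,W_q$ with ranks $j_1,\dots,j_q$ is *ordered* if its windows start at points $u_1\le\dots\le u_q$ of the covered set. For such a cover, put
$$\rho_p=\max_{g\le p}\big(u_g+10^{\,j_g+\dots+j_p}\,t\big).$$
An ordered cover of $X$ is *tidy* if, for every $p<q$:

- **(T1)** $W_{p+1}$ contains a point of $X$ that is at least $\rho_p$;
- **(T2)** if $W_{p+1}$ is wide, then $u_{p+1}>\rho_p$;
- **(T3)** the distance between $W_p$ and $W_{p+1}$ exceeds the length of each of them.

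In a tidy cover the windows are disjoint, and $u_{p+1}\ge\rho_p-t$.

A *merge* replaces two or more windows by one strict wide window that contains all their points of $X$ and whose rank is the sum of their ranks.

**Lemma 1.** *Every cover of $X$ can be made tidy by discarding windows that miss $X$, sliding windows to the right until they start at a point of $X$, and merging.*

*Proof.* The first two operations make the cover ordered.

Suppose that (T1) or (T2) fails at $p$. Let $g$ attain $\rho_p$, and put $e=j_g+\dots+j_p$ and $j=j_{p+1}$. The strict window of rank $e+j$ that starts at $u_g$ contains $[u_g,\rho_p)$, so it contains $W_g,\dots,W_p$. If (T1) fails, it also contains $W_{p+1}\cap X$. If (T2) fails, it contains $W_{p+1}$, because $10^e+10^{j-1}<10^{e+j-1}$ for $j\ge2$.

If (T3) fails, the two windows span at most three times the longer length, so they can be merged. Every merge reduces the number of windows, so the process ends. ∎

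### 3.2 Forming the Groups

The *sweep* of $X$ starts from $R_0=\lambda_1=-\infty$. While points remain, it defines
$$a_l=\min\{x\in X:x>R_{l-1}\},\qquad w_l=\max\{a_l,\lambda_l\},\qquad R_l=\max\{a_l+t,\lambda_l\},$$
$$\lambda_{l+1}=\max_{i\le l}\big(a_i+10^{\,l+1-i}\,t\big).$$
*Group* $l$ is $X\cap(R_{l-1},R_l]$. Its last point is $b_l$, and $Z_l$ is the union of the groups before it. The definitions give
$$w_l\le R_l\le w_l+t,\qquad \lambda_{l+1}\ge w_l+10t,\qquad R_l=\max_{i\le l}\big(a_i+10^{\,l-i}\,t\big).\tag{1}$$

**Lemma 2.** *Let $Z$ be a non-empty initial segment of $X$ whose last point is in group $N$.*

1. *The first $l$ groups have a cover of size at most $l$.*
2. *Every cover of $Z$ has size at least $N$.*
3. *Every ordered cover $W_1,\dots,W_p$ of $Z$ satisfies $\lambda_{N+1}\le\rho_p$.*

*Proof.* (1) Write $R_l=a_i+10^{l-i}t$. Use the window $[a_i,R_l]$, and cover the first $i-1$ groups by induction.

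(2) We use induction on the size $c$ of the cover. Let $W$, of rank $j$, contain $\max Z$. The points of $Z$ to the left of $W$ have a cover of size at most $c-j$, so they lie in the first $c-j$ groups. If $N>c$, then $a_{c-j+1}\in W$. This gives $\max Z\le a_{c-j+1}+10^{j-1}t\le R_c$, a contradiction.

(3) Write $\lambda_{N+1}=a_i+10^dt$ with $d=N+1-i$. Let $W_g$ be the first window that meets $[a_i,\infty)$. It contains $a_i$. Put $e=j_g+\dots+j_p$. The windows $W_g,\dots,W_p$ and a cover of the first $i-1$ groups together cover $Z$, so $e\ge d$ by (1) and (2).

If $e>d$, then $\rho_p\ge a_i-10^{e-1}t+10^et\ge\lambda_{N+1}$. If $e=d$ and $u_g=a_i$, the claim is immediate.

In the remaining case, $e=d$ and $u_g\le R_{i-1}$. Write $R_{i-1}=a_k+10^st$ with $s=i-1-k$. Then
$$\lambda_{N+1}\le a_k+(10^s+10^{d-1}+10^d)t<a_k+10^{s+d+1}t\le\lambda_{N+1},$$
which is impossible. ∎

### 3.3 Placing the Facilities

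Each group receives one facility, normally at $w_l$. There are two other cases.

Group $l$ is *loose* if $X\cap[\lambda_l,\lambda_{l+1}-4t]=\emptyset$. In that case $b_l<\lambda_l=w_l$.

For the other case, given a non-empty finite set $Z$ and $r\ge2$, define
$$\varphi_r(Z)=\max\big\{u+10^et:\ u\in Z,\ e\ge1,\ Z\cap(-\infty,u)\text{ has a strict cover of size}\le r-1-e\big\}.$$
If $u$ attains $\varphi_r$, then
$$\varphi_{r+1}\ge u+10(\varphi_r-u)\ge\varphi_r+90t.\tag{2}$$

Group $l\ge2$ is *exceptional* with *gate* $\varphi=\varphi_r(Z_l)$, where $2\le r\le m$, if:

- **(E1)** $\varphi-2t<w_l<\varphi$;
- **(E2)** $X$ meets $[\varphi,\varphi+2t]$;
- **(E3)** the points of $X$ to the right of $\varphi+2t$ are all at least $\varphi_{r+1}(Z_l)-t$, and they have a strict cover of size at most $m-r$.

The gate is unique by (2). An exceptional group is not loose, by (1), (E1), and (E2).

*Rounding at $\varphi$* sends $(\varphi-2t,\varphi-t)$ to $\varphi-2t$, sends $[\varphi-t,\varphi)$ to $\varphi$, and fixes every other point.

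**Definition (Propagating Sweep at price $t$).** Put $h_1=-\infty$. If group $l$ is exceptional with gate $\varphi$, put $h_{l+1}=\max\{\varphi,2R_l-\varphi\}$. Otherwise, put $h_{l+1}=2R_l-w_l$. The facility of group $l$ is
$$y_l=\begin{cases}\max\{b_l,h_l\}&\text{if the group is loose,}\\ w_l\text{ rounded at the gate}&\text{if the group is exceptional,}\\ w_l&\text{otherwise.}\end{cases}$$
For $z\in X$, let $P_t(z,X)$ be the facility closest to $z$, with ties broken to the left.

In all three cases, (1) gives
$$R_l\le h_{l+1}\le w_l+2t,\qquad \max\{h_l,\,b_l-2t\}\le y_l\le\min\{h_{l+1},\,w_l+t\}.\tag{3}$$
In particular, $y_1\le y_2\le\cdots$.

**Lemma 3.** *Let group $l$ be exceptional with gate $\varphi$, and let $a_{l+1}\le\varphi+2t$. Then $X$ misses $(\varphi+2t,\lambda_{l+2}-4t]$, and group $l+1$ is loose.*

*Proof.* Let $\varphi=\varphi_r(Z_l)$ be attained at $u$, and put
$$Z^*=Z_l\cup\big\{\min\{a_l,\varphi-2t\},\ \varphi\big\}.$$
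We have $\lambda_l<\varphi$, and hence $R_{l-1}<\varphi-2t$. So the two added points start groups $l$ and $l+1$ of the sweep of $Z^*$.

An ordered strict cover of $Z_l\cap(-\infty,u)$, followed by $[u,\varphi]$, gives an ordered cover of $Z^*$ of size at most $r$. Each term in the definition of its last value $\rho$ is a candidate in the definition of $\varphi_{r+1}(Z_l)$. Lemma 2(3) therefore gives $\lambda^*_{l+2}\le\varphi_{r+1}(Z_l)$.

The points $a_l$ and $a_{l+1}$ exceed their counterparts in $Z^*$ by at most $2t$. Thus $\lambda_{l+2}\le\varphi_{r+1}(Z_l)+2t$, and (E3) gives the first claim. The second follows because $\varphi+2t<\lambda_{l+1}$. ∎

## 4 The $m$-CFLP with Non-binding Capacities

### 4.1 The Propagating Clock Mechanism

We now let the price vary. At price $0$, windows are single points.

- The *clearing price* $\theta$ is the least price at which $X$ has a cover of size at most $m$.
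- The *personal price* $\tau(z,X)$ of $z\in X$ is the least price at which $X$ has a cover of size at most $m$ in which $z$ lies in a wide window.

Equivalently, split the agents into parts whose ranks $j$ sum to at most $m$, and minimize the largest value of $\operatorname{diam}(\text{part})/10^{j-1}$. For $\tau$, the part containing the agent at $z$ must have rank at least $2$. Both minima therefore exist and are continuous in the reports, and $\theta\le\tau(z,X)$.

Moreover, $\tau(z,X)<t$ holds exactly when $X$ has a *strict* cover at price $t$, of size at most $m$, with $z$ in a wide window.

**Mechanism 1 (Propagating Clock Mechanism, PCM).** For each agent $i$, let $t=\tau(x_i,X)$. Serve the agent at $P_t(x_i,X)$ if $t>0$, and at $x_i$ if $t=0$.

The PCM is deterministic and anonymous. The following example shows why gates are needed.

**Example 1.** Let $m=3$, and let the reports be $0$, $1$, $99.5$, and $z$.

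For $99.5\le z<100$, the last agent has personal price $z/100$ and is served at $z$. At $z=100$ its price reaches $1$, the reports $0$ and $1$ fall into one group, and $w_2=99.5$. Without rounding, the agent would be served at $99.5$ and would gain by reporting slightly less than $100$.

However, group $2$ is exceptional with gate $100$. The agent is served at $100$ for $100\le z\le100.5$, and at $\max\{z,101\}$ for $100.5<z\le109.5$.

Since different agents use different prices, we must first show that the PCM opens at most $m$ facilities. Call $z\in X$ *free* if $\tau(z,X)>\theta$.

**Lemma 4.** *Let $z$ be free, and put $\tau=\tau(z,X)$. There is a set $G\subseteq X$ containing $z$, with extremes $a\le b\le a+\theta$, all of whose points have personal price $\tau$. At every positive price $t\in[\theta,\tau]$:*

1. *$G$ is a group of the sweep, and its facility lies in $[a,b]$;*
2. *all other facilities and points of $X$ are at distance at least $8t$ from $[a,b]$;*
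3. *every point of $X\setminus G$ is strictly closer to another facility than to $[a,b]$.*

*Proof.* Take a cover of size at most $m$ at price $\theta$. Let $G$ be the set of points of $X$ in a window that contains $z$. This window has rank $1$, since $z$ is free.

If $\theta=0$, then $G=\{z\}$. Otherwise, by (T3), every tidy cover at a price at least $\theta$ keeps $G$ in one window. Tidying a cover keeps the points of wide windows in wide windows. Hence all points of $G$ have the same personal price.

Lengthen the windows to price $t$, making them strict if $t=\tau$, and apply Lemma 1. No merge involves the window of $G$, since that would give $\tau(z,X)<\tau$. We obtain a tidy cover in which a window $W_p$ of rank $1$ contains exactly $G$.

Suppose the points to the left of $G$ form $l-1$ groups. Lemma 2(3) and (T1) give $\lambda_l\le b\le a+t$, which is trivial if $l=1$. By (1), $a>R_{l-1}$. So $a=a_l$, and $G$ lies in group $l$.

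The next point $c$ of $X$, if there is one, satisfies $c\ge\rho_p-t\ge\lambda_{l+1}-t$. Thus group $l$ equals $G$, it is not loose, and $w_l\in[a,b]$. If the group is exceptional, then (E2) gives $\varphi\le b\le w_l+t$, so $y_l=\varphi\in[a,b]$. This proves (1).

Earlier points and facilities are at most $w_{l-1}+t\le\lambda_l-9t\le a-8t$. Later ones are at least $\lambda_{l+1}-t\ge b+8t$. This proves (2).

For (3), a point $x<a$ has the facility of its own group in $[x-2t,a-8t]$. For a point $x>b$, we have $b+8t\le y_{l+1}\le w_{l+1}+t\le c+2t\le x+2t$. ∎

**Theorem 1.** *The PCM uses at most $m$ locations, and it serves every agent at one that is closest to its report.*

*Proof.* If $\theta=0$, then $|X|\le m$. Every agent is served at its report, either by definition or by Lemma 4.

Let $\theta>0$. By Lemma 2(2), the sweep at price $\theta$ has at most $m$ groups. By Lemma 4 with $t=\theta$, each group is either entirely free or contains no free point.

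Agents who are not free are served by this sweep, and by Lemma 4(3) they do not use the facility of a free group. The agents of a free group share one personal price. By Lemma 4 at that price, they are served at one common location between the extremes of their group. So there is at most one location per group.

Finally, parts (2) and (3) of Lemma 4 with $t=\theta$ show that each agent's location is a closest one, wherever the facility of each free group lies between its extremes. ∎

### 4.2 Truthfulness

Fix an agent, and let $Y$ be the set of the other agents' reports. For a report $z$, write $X=Y\cup\{z\}$ and $\tau(z)=\tau(z,X)$. For $t>0$, let
$$S_t=\{z\in\mathbb R:\tau(z)=t\}.$$
This set is closed, because $\tau$ is continuous.

Truthfulness rests on two lemmas, which are proved in the Appendix. The first says that an agent faces a fixed menu as long as its price does not change. The second says that the price changes only at positions where the agent has cost zero.

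**Lemma 5.** *There is a set $M_t\subseteq\mathbb R$, depending only on $Y$ and $t$, such that for every $z\in S_t$ the location $P_t(z,X)$ is a point of $M_t$ closest to $z$.*

**Lemma 6.** *If $z$ is a boundary point of $S_t$, then $P_t(z,X)=z$.*

**Theorem 2.** *The PCM is truthful.*

*Proof.* Let $F(z)$ be the location that serves the agent when it reports $z$. Partition $\mathbb R$ into *cells*: the connected components of the sets $S_t$ with $t>0$, and the singletons $\{z\}$ with $\tau(z)=0$. Every cell is a closed interval, possibly a point.

By Lemmas 5 and 6, every finite endpoint of a component of $S_t$ belongs to $M_t$. Hence $F(z)$ always lies in the cell of $z$.

Let $z$ be the agent's true position, and let $Q$ be its cell. If $\tau(z)=0$, the agent has cost zero. Otherwise, put $t=\tau(z)$ and consider a report $z'$.

If $z'\in Q$, then $F(z')\in M_t$, so $|z-F(z')|\ge|z-F(z)|$ by Lemma 5.

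If $z'\notin Q$, then $F(z')\notin Q$. An endpoint $\beta$ of $Q$ therefore lies between $z$ and $F(z')$. Since $\beta\in M_t$,
$$|z-F(z')|\ge|z-\beta|\ge|z-F(z)|.\qquad∎$$

### 4.3 The Approximation Ratio

**Theorem 3.** *We have $ar_{MC}(\mathrm{PCM})\le2\cdot10^{m-1}$ and $ar_{SC}(\mathrm{PCM})\le10^{m-1}n$.*

*Proof.* We show that every agent has cost at most $10^{m-1}\theta$. If $\theta=0$, every cost is zero. A free agent has cost at most $\theta$ by Lemma 4.

Let $x$ be any other report, and let $l\le m$ be its group at price $\theta$. By (3), $x-2\theta\le y_l\le w_l+\theta$. If $w_l=a_l$, then $|x-y_l|\le2\theta$. Otherwise $w_l=a_i+10^{l-i}\theta$ for some $i<l$, and $x>R_i\ge a_i+\theta$. Hence $|x-y_l|\le10^{m-1}\theta$.

In any solution, the agents served by one facility span an interval whose length is at most $2MC$ and at most $SC$. These intervals give a cover by at most $m$ windows of rank $1$. Therefore $\theta\le2MC_{opt}$ and $\theta\le SC_{opt}$, and both bounds follow. ∎

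Theorems 1–3 prove the Main Theorem.

## 5 Conclusion and Future Works

On the line with non-binding capacities, requiring each agent to use the facility closest to its report is enough for deterministic, anonymous, and truthful mechanisms to have a bounded ratio, for any number of facilities. Together with the results of Auricchio et al., this gives bounded ratios at both ends of the equal-capacity model: capacity $n/m$, and capacity at least $n-m+1$.

Our argument does not cover the capacities in between, because merging windows ignores the loads of the facilities. It also remains open whether the exponential dependence on $m$ is necessary. In our proof it comes from Lemma 2(3), which uses the geometric growth of the window lengths.

## Appendix: Missing Proofs

### Proof of Lemma 5

Primes refer to the sweep of $Y$. If this sweep has $N$ groups, put $a'_{N+1}=w'_{N+1}=R'_{N+1}=+\infty$.

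**The menu.** Say that $Y$ *has gate $\varphi$ at $l$* if $\varphi=\varphi_r(Z'_l)$ for some $2\le r\le m$, condition (E3) holds for $Y$, and
$$\lambda'_l<\varphi,\qquad\varphi-2t<w'_l\le\varphi+2t.$$
By (2), there is at most one gate at $l$. Call it *ahead* if $w'_l<\varphi$. Let $\pi_l$ be rounding at this gate, or the identity if there is no gate.

Put $\eta_{l+1}=\max\{\varphi,2R'_l-\varphi\}$ if there is a gate ahead at $l$, and $\eta_{l+1}=2R'_l-w'_l$ otherwise. As in (3), $R'_l\le\eta_{l+1}\le w'_l+2t$.

Put $s_1=-\infty$. For $2\le l\le N+1$, define
$$T_l=\max_{i<l}\big(a'_i+10^{\,l+1-i}\,t\big)-4t,\qquad s_l=\begin{cases}\lambda'_l&\text{if $Y$ meets }[\lambda'_l,T_l],\\ \max\big(\{\eta_l\}\cup(Y\cap(-\infty,\lambda'_l))\big)&\text{otherwise.}\end{cases}$$
The menu is
$$M_t=\bigcup_{l\le N+1}J_l,\qquad J_l=\pi_l\big([s_l,w'_l]\big).$$
The map $\pi_l$ only moves points above $\lambda'_l-2t$, and it keeps them above this value. Hence $J_l\subseteq[\eta_l,w'_l+t]$ for $l\ge2$.

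Fix $z\in S_t$, and let $R'_{l-1}<z\le R'_l$. The sweeps of $X$ and $Y$ have the same first $l-1$ groups. Moreover, $\lambda_l=\lambda'_l$, $a_l=\min\{z,a'_l\}$, and $z$ belongs to group $l$. We use the following observation.

> $(*)$ If $Y$ has gate $\varphi$ at $i\le l$ and $z\le\varphi+2t$, then $X$ satisfies (E2) and (E3) for this gate.

Condition (E3) is inherited from $Y$. Suppose that (E2) fails, and let $u\in Z'_i$ attain $\varphi$. Then $u<z<\varphi$. The window $[u,\varphi)$, a strict cover of the points to its left, and the cover in (E3) form a strict cover of $X$ of size at most $m$. This contradicts $\tau(z)=t$.

**Step 1: the previous group.** Let $l\ge2$. If group $l-1$ of $X$ is exceptional, then its gate is a gate of $Y$ that is ahead at $l-1$. By $(*)$, the converse holds when $z\le\varphi+2t$. So one of the following cases applies.

- **(A)** We have $h_l=\eta_l$. Unless group $l-1$ is loose, $y_{l-1}=\pi_{l-1}(w'_{l-1})=\max J_{l-1}$.
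- **(B)** $Y$ has a gate $\varphi$ ahead at $l-1$, and $z>\varphi+2t$. Then $h_l<z$ and $\eta_l<z$.

**Step 2: $y_l$ is a point of $J_l$ closest to $z$.** Let $v$ be the projection of $z$ onto $[s_l,w'_l]$. A point of $J_l$ closest to $z$ is $\pi_l(v)$, so it suffices to show that $y_l=\pi_l(v)$.

If $z\ge\lambda_l$, group $l$ is not loose, and $w_l=\min\{z,w'_l\}=v$.

If $z<\lambda_l$, then $\lambda_{l+1}-4t=T_l$, so the group is loose exactly when $Y$ misses $[\lambda_l,T_l]$. If it is loose, Step 1 gives $\max\{b_l,h_l\}=v$. If it is not, $w_l=\lambda_l=v$.

It remains to show that group $l$ is exceptional exactly when $\pi_l$ moves $v$, and that the gates then agree.

Suppose the group is exceptional with gate $\varphi$. Then $\lambda_l\le v=w_l\le w'_l$ and $v\in(\varphi-2t,\varphi)$. By (E2), either $Y$ meets $[\varphi,\varphi+2t]$, or $z\ge\varphi>w_l$ and so $w'_l=w_l$. In both cases $w'_l\le\varphi+2t$. Thus $Y$ has gate $\varphi$ at $l$, and $\pi_l$ moves $v$.

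Conversely, suppose $Y$ has gate $\varphi$ at $l$ and $v\in(\varphi-2t,\varphi)$. Since $z\le v+t$, observation $(*)$ gives (E2) and (E3). If the group were loose, then $v\le\lambda_l<\varphi$, and the point in (E2) would lie in $[\lambda_l,\lambda_l+4t]$. That contradicts looseness. Hence $w_l=v$, and (E1) holds.

**Step 3: points to the left.** Let $l\ge2$, and let $E$ consist of $y_1,\dots,y_{l-1}$ and the points of $J_1,\dots,J_{l-1}$. All of them are at most $w_{l-1}+t$. We claim that either $y_l$ is strictly closer to $z$ than every point of $E$, or $y_{l-1}$ belongs to $M_t$ and is the unique point of $E$ closest to $z$.

If $z>\lambda_l-4t$, then $|z-y_l|<5t<z-w_{l-1}-t$, which gives the first alternative. So assume $z\le\lambda_l-4t$. Then group $l-1$ is not loose.

In case (A), $y_{l-1}=\max J_{l-1}=\max E$. This is the closest point of $E$ if it is at most $z$. Otherwise it is a gate $\varphi$ with $\varphi-t<z<\varphi$. It is again the closest point, because $E$ misses $(\varphi-2t,\varphi)$.

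In case (B), apply Lemma 3 to $Y\cup\{\varphi+2t\}$, whose group $l-1$ is exceptional. It shows that $Y$ misses $(\varphi+2t,T_l]$. Hence $s_l\le\varphi+2t<z\le\lambda_l-4t$, so $y_l=z$ and the first alternative holds.

**Step 4: points to the right.** Let $l\le N$, as otherwise there are none. Later menu points are at least $\eta_{l+1}\ge z$, and later facilities are at least $h_{l+1}\ge z$.

Suppose first that $Y$ has a gate $\varphi$ at $l$ with $w'_l<\varphi-t<z$. Then $a_l=a'_l$, group $l$ is exceptional by Step 2, and $R_l<\varphi$. By (E2) and Lemma 3, group $l+1$ is loose. Therefore
$$y_{l+1}=\max\{b_{l+1},\eta_{l+1}\}=\min J_{l+1}.$$
So the closest later facility is also the closest later menu point.

In every other case, $\pi_l(w'_l)$ is at least as close to $z$ as $\eta_{l+1}$. Indeed, either the two points coincide, or their midpoint is $R'_l\ge z$, or they are $\varphi-2t$ and $\varphi$ while $z\le\varphi-t$.

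The same comparison shows that $y_l$ is at least as close to $z$ as $h_{l+1}$ when group $l$ is not loose. Here we use that $w_l<\varphi-t<z$ would imply $w_l=w'_l$, which is the case already treated. When the group is loose, $z\le y_l\le h_{l+1}$. Thus no later menu point is closer than $y_l$, and no later facility is chosen over $y_l$.

By Steps 2–4, the closest facility, with ties broken to the left, is a point of $M_t$ closest to $z$. ∎

### Proof of Lemma 6

Since $z$ is a boundary point of $S_t$, at least one of the following holds:

- **(a)** $z$ is a limit of reports with personal price greater than $t$;
- **(b)** $z$ is a limit of reports with personal price less than $t$.

We first find a tidy cover of $X$, of size at most $m$, with a closed wide window $W_p$ whose endpoints are $z$ and another point of $X$. In case (b), all its other windows will be strict.

In case (a), tidy a cover that witnesses $\tau(z)=t$, and let $W_p$ be the wide window containing $z$. If $W_p$ is not of the required form, then $z$ is in its interior, possibly after a small shift of $W_p$ to the left. All reports near $z$ would then have price at most $t$, contrary to (a).

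In case (b), each nearby report with price less than $t$ comes with a strict cover. Along a subsequence, these covers split $Y$ in the same way and have the same ranks. Let $Y_0$ be the part of $Y$ that shares the wide window with the report, and let $L$ be the length of that window.

The set $Y_0$ is non-empty, since otherwise the window could be moved to contain $z$. The reports that fit with $Y_0$ in a strict window of length $L$ form the interval $(\max Y_0-L,\min Y_0+L)$. As $\tau(z)=t$, the point $z$ is an endpoint of this interval. This gives the closed window. Now apply Lemma 1. No merge involves the closed window, since that would produce a strict cover showing $\tau(z)<t$.

Write $L$ for the length of $W_p$, and let $l$ be the group of $z$.

**Case 1: $W_p=[z,z+L]$.** If $p=1$, then $y_1=a_1=z$. Otherwise, (T2) and Lemma 2(3), applied to the points to the left of $z$, give $z=a_l>\lambda_l$. So $w_l=z$ and the group is not loose.

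Suppose the group is exceptional, with gate $\varphi$ attained at $u<z$. The point $z+L$ of $X$ exceeds $\varphi+2t$. By (E3) and (2),
$$z+L\ge u+10(\varphi-u)-t.$$
Since $z<\varphi$ and $\varphi-u\ge10t$, this gives $L>z-u$. But $u$ lies in an earlier window, which contradicts (T3). Hence $y_l=z$.

**Case 2: $W_p=[z-L,z]$ and (a) holds.** Put $r=j_1+\dots+j_p$. By Lemma 2(2), $l\le r$. The window $W_p$ contains a left neighbourhood of $z$. So by (a), no wide window in a cover of $X$ of size at most $m$ contains a right neighbourhood of $z$.

Suppose $l<r$, and let $a_i$ attain $\lambda_{l+1}$. Cover the first $i-1$ groups by Lemma 2(1), and add $[a_i,\lambda_{l+1}]$ and $W_{p+1},W_{p+2},\dots$. This cover has size at most $m$, and $a_i\le z<\lambda_{l+1}$, a contradiction. Hence $l=r$. The same construction, with $\lambda_l$ in place of $\lambda_{l+1}$, excludes $\lambda_l>z$.

By Lemma 2(2), the points to the left of $W_p$ lie in the first $r-j_p$ groups. Thus $a_{r-j_p+1}\ge z-L$, which gives $\lambda_l\ge z$. So $z=\lambda_l=w_l$, and the group is not loose. By (T3), $X$ misses $(z,z+4t]$, so the group is not exceptional either. Hence $y_l=z$.

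**Case 3: $W_p=[z-L,z]$ and (b) holds.** Again put $r=j_1+\dots+j_p$. By Lemma 2(3), every point of $X$ after $z$ is at least $\rho_p-t\ge\lambda_{l+1}-t$. Therefore $z=b_l$, and group $l$ is loose exactly when $z<\lambda_l$.

*First, suppose that $z-2t<a_i\le w_i<z$ for some $i$.* Then $i\in\{l-1,l\}$. We show that group $i$ is exceptional with gate $z$.

Since $z-L\in Z_i$ and $W_1,\dots,W_{p-1}$ are strict, $\varphi_r(Z_i)\ge z$. If the inequality were strict, the strict windows witnessing $\varphi_r(Z_i)$, together with $W_{p+1},W_{p+2},\dots$, would show that $\tau(z)<t$. Hence $\varphi_r(Z_i)=z$, and (E1) and (E2) hold.

The points after $z$ have the strict cover $W_{p+1},W_{p+2},\dots$, of size at most $m-r$. Write $\varphi_{r+1}(Z_i)=u+10^et$, where the points to the left of $u$ have a strict cover of size at most $r-e$.

Suppose that $u_{p+1}<\varphi_{r+1}(Z_i)-t$. As in Lemma 1, the strict window of rank $e+j_{p+1}$ starting at $u$ contains both $z$ and $W_{p+1}$. Together with the cover to the left of $u$ and with $W_{p+2},W_{p+3},\dots$, it again gives $\tau(z)<t$. Hence (E3) holds.

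If $i=l$, then $w_l\ge z-t$, so rounding gives $y_l=z$. If $i=l-1$, then group $l$ is loose and $h_l=\max\{z,2R_{l-1}-z\}=z$. Again $y_l=z$.

*Now suppose that there is no such $i$.* If $z\ge\lambda_l$, then $w_l=z$, because $w_l<z\le R_l$ would force $a_l\ge z-t$. The group is not loose, and it is not exceptional because $X$ misses $(z,z+4t]$. So $y_l=z$.

If $z<\lambda_l$, the group is loose, and it suffices to show that $h_l\le z$. We have $w_{l-1}<z$, and hence $a_{l-1}\le z-2t$. Either $R_{l-1}=w_{l-1}$ or $R_{l-1}=a_{l-1}+t$, and in both cases
$$2R_{l-1}-w_{l-1}\le z.$$
This proves the claim unless group $l-1$ is exceptional, say with gate $\varphi$. In that case the point in (E2) lies below $\lambda_l$, so it is at most $z$. Thus $w_{l-1}<\varphi\le z$, and $h_l=\max\{\varphi,2R_{l-1}-\varphi\}\le z$.

In every case $y_l=z$, so $P_t(z,X)=z$. ∎
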